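# How Many Observations Does Noise Reduction Need? A Sharp Answer for Non-Gaussian High-Dimension, Low-Sample-Size Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let the dimension p grow while the sample size n is fixed and the mean is unknown. For Gaussian-type data, noise reduction recovers the sample eigenvalues that the k leading principal components would have in the absence of noise. We determine exactly when this is possible without assumptions on the distribution of the noise. We suppose that k ≤ n − 2 is known and that the k leading scores have a uniformly bounded density. Recovery is then possible if and only if either the sum of the remaining eigenvalues is negligible relative to the kth eigenvalue, or their root sum of squares is negligible and (n − k)(n − k − 1) > 2n. The leading eigenvalues may have arbitrary orders of magnitude. In the second case a least squares estimator in the dual space attains the optimal rate. In particular, for one dominant normal component, the chi-square limit known for Gaussian-type data can be attained under arbitrary noise if and only if n ≥ 5.

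**Keywords:** Dual space, HDLSS, Ledermann bound, Noise-reduction methodology, Non-Gaussian data.

## 1. Introduction

High-dimension, low-sample-size (HDLSS) asymptotics lets p → ∞ with n fixed. Hall et al. (2005), Ahn et al. (2007) and Jung and Marron (2009) showed that Gaussian or weakly dependent noise then acts on the dual covariance matrix like a multiple of the identity. The noise-reduction (NR) methodology of Yata and Aoshima (2012) subtracts this multiple. Ishii et al. (2014a) proved that the NR estimator of a dominant eigenvalue with normal scores has a chi-square limit for every n ≥ 3.

That result requires the squared length of the noise to concentrate. For non-Gaussian data, Yata and Aoshima (2012) found a second representation, in which the identity is replaced by a random diagonal matrix. The cross-data-matrix methodology (Yata and Aoshima, 2010; Ishii et al., 2014b) avoids this matrix by splitting the sample. For fixed n, however, it produces a geometric mean of two half-sample variances, and it needs 2k + 2 observations to return k nonzero estimates. We ask when the full conclusion of the Gaussian-type theory can be retained, by any method.

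The question is related to factor analysis, with observations in the role of variables. Ledermann (1937) obtained a bound on the number of factors by counting parameters. Shapiro (1985) proved generic local identifiability, and Bekker and ten Berge (1997) proved generic uniqueness strictly below the bound. Wilson and Worcester (1939) gave a non-unique example on the bound. Fortin et al. (2023) applied factor analysis to short panels, and Zhang et al. (2022) treated unknown diagonals under incoherence conditions. For a different limitation at fixed n, concerning eigenvector alignment, see Gurdogan and Shkolnik (2026).

Our threshold is Ledermann's count, adjusted for the unknown mean. Generic uniqueness does not settle the problem, because HDLSS eigenvalues typically have different orders of magnitude, so the signal approaches a set on which uniqueness fails. We prove a stability result that covers all such orders. We also prove impossibility for all estimators and for each sequence of eigenvalues outside the stated range, including the case of equality in the count.

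Let $X=[x_1,\dots,x_n]$ have i.i.d. columns with unknown mean $\mu$ and covariance matrix $H\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)H^T$. Here $H=[h_1,\dots,h_p]$ is orthogonal and $\lambda_1\ge\dots\ge\lambda_p\ge0$. Write
$$x_j=\mu+\sum_{s=1}^p\lambda_s^{1/2}z_{sj}h_s,\qquad z_s=(z_{s1},\dots,z_{sn})^T,$$
where $z_{1j},\dots,z_{pj}$ are uncorrelated, with mean 0 and variance 1. They need not be independent or have fourth moments. The distribution depends on p. Throughout, n and k are fixed, $1\le k\le n-2$ and $\lambda_{k+1}>0$. We put
$$t=n-1-k,\qquad \kappa=\sum_{s>k}\lambda_s,\qquad \delta=\Big(\sum_{s>k}\lambda_s^2\Big)^{1/2},$$
and $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

Section 2 gives the geometric representation and the main theorem. Section 3 gives the estimator and its asymptotic distribution. Section 4 gives the impossibility results. Proofs are in the Appendix.

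## 2. Geometric Representation in a Dual Space

### 2.1 The Representation

Let $P=I_n-1_n1_n^T/n$ and $S_D=(n-1)^{-1}PX^TXP$. With $w_s=Pz_s$, define
$$A=(n-1)S_D=\sum_{s=1}^p\lambda_sw_sw_s^T,\qquad L=\sum_{s=1}^k\lambda_sw_sw_s^T.$$
Let $\lambda_1^*\ge\dots\ge\lambda_k^*$ be the k largest eigenvalues of $L/(n-1)$. We call them the *noise-free sample eigenvalues*. When k = 1, $\lambda_1^*=\lambda_1\|w_1\|^2/(n-1)$ is the quantity recovered by Ishii et al. (2014a).

Split $\sum_{s>k}\lambda_sz_sz_s^T$ into its diagonal part D and its off-diagonal part N. Independence of the observations gives $E(N_{ij}^2)=\delta^2$ for $i\ne j$. Hence
$$A=L+PDP+PNP,\qquad E\|N\|^2=n(n-1)\delta^2. \tag{2.1}$$
The fluctuations of D can be much larger than L. We therefore have to recover L from its class modulo the matrices $PBP$ with B diagonal.

For example, let n = 4 and k = 1. Use the basis $(1,1,-1,-1)^T/2$, $(1,-1,1,-1)^T/2$, $(1,-1,-1,1)^T/2$ of $1_4^\perp$. In this basis the matrices $PBP$ are exactly the symmetric matrices with equal diagonal entries. If $w_1$ has coordinates $u_1,u_2,u_3$, only the differences $\lambda_1(u_i^2-u_j^2)$ survive, and they do not determine $\lambda_1^*$.

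### 2.2 When the Noise Can Be Removed

We consider the following conditions.

**(A-i)** $(z_{1j},\dots,z_{kj})$ has a density on $\mathbb R^k$ that is bounded uniformly in p.

**(A-ii)** $\delta/\lambda_k\to0$ as $p\to\infty$.

**(A-iii)** $(n-k)(n-k-1)>2n$, that is, $t(t+1)/2>n$.

**(A-iv)** $\kappa/\lambda_k\to0$ as $p\to\infty$.

Condition (A-i) excludes, for instance, a positive probability that $w_1$ is proportional to a column of P. For k = 1, (A-ii) and (A-iv) are the eigenvalue conditions that Ishii et al. (2014a) impose on the NR estimator and on the conventional estimator, respectively.

Fix a sequence of population eigenvalues. We say that it *admits noise removal* if there are statistics $\hat\lambda_1,\dots,\hat\lambda_k$ such that
$$\hat\lambda_s/\lambda_s^*\xrightarrow{P}1,\qquad s=1,\dots,k, \tag{2.2}$$
for every sequence of distributions that has these eigenvalues and satisfies (A-i).

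**Theorem 2.1.** *A sequence of eigenvalues admits noise removal if and only if (A-iv) holds, or both (A-ii) and (A-iii) hold.*

Under (A-iv) the conventional estimator already works. Otherwise one needs
$$n>k+\frac{3+\sqrt{8k+9}}2 .$$
The smallest such sample sizes are as follows.

| k | 1 | 2 | 3 | 4 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|---|
| n | 5 | 7 | 8 | 9 | 11 | 17 | 29 | 62 |

If $D=\kappa I_n+o_P(\lambda_k)$, as for Gaussian data under (A-ii), then n = k + 2 suffices: one subtracts the (k + 1)th eigenvalue of $S_D$. Arbitrary noise therefore costs about $\sqrt{2k}$ further observations.

## 3. Leading Eigenvalues and Their Asymptotic Distribution

Let $(\check L,\check B)$ be a measurable minimizer of
$$\|A-M-PBP\| \tag{3.1}$$
over diagonal B and positive semidefinite M with $M1_n=0$, $\mathrm{rank}(M)\le k$ and $\mathrm{tr}(M)\le\mathrm{tr}(A)$. The trace constraint ensures that the minimum is attained. Let $\check\lambda_1\ge\dots\ge\check\lambda_k$ be the k largest eigenvalues of $\check L/(n-1)$.

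This is a centered, dual form of the minimum residual method of Harman and Jones (1966). The minimization is nonconvex, but its size does not depend on p.

**Theorem 3.1.** *Assume (A-i) to (A-iii). Then, as $p\to\infty$,*
$$\|\check L-L\|=O_P(\delta),\qquad \frac{\check\lambda_s}{\lambda_s^*}=1+O_P\Big(\frac{\delta}{\lambda_s}\Big),\quad s=1,\dots,k.$$

There is no condition on $\lambda_1/\lambda_k$, on $\kappa/\lambda_k$, or on the dependence between the scores and the noise.

**Corollary 3.1.** *Assume (A-ii) and (A-iii), and let $(z_{1j},\dots,z_{kj})^T$ be $N_k(0,I_k)$. Then the $(n-1)\check\lambda_s$ equal, up to factors $1+o_P(1)$, the eigenvalues of a Wishart matrix with n − 1 degrees of freedom and scale matrix $\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. If also $\lambda_{s+1}/\lambda_s\to0$ for all s < k, then*
$$(n-1)\check\lambda_s/\lambda_s\Rightarrow\chi^2_{n-s},\qquad s=1,\dots,k,$$
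*jointly, with independent limits.*

## 4. Impossibility Results

In this section an estimator is any measurable function of X, and it may depend on p. We first show that (A-ii) is necessary and that the rate δ is optimal.

**Theorem 4.1.** *Fix any sequence of eigenvalues and any estimators $\hat\lambda_s$. There are c > 0 and a sequence of normal distributions with these eigenvalues such that*
$$\limsup_{p\to\infty}\Pr\Big\{\max_{s\le k}|\hat\lambda_s-\lambda_s^*|\ge c\min(\delta,\lambda_k)\Big\}>0.$$
*If (A-ii) fails, then (2.2) fails for some such sequence.*

Next we show that (A-iii) is necessary.

**Theorem 4.2.** *Suppose that (A-ii) holds and that (A-iii) and (A-iv) both fail. For any estimators, (2.2) fails for some sequence of distributions with the given eigenvalues. These distributions can be chosen so that $E(z_{sj}^4)\le4$ for all s, and the k leading scores are jointly normal and independent of the others.*

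One might hope to obtain the chi-square limit without recovering $\lambda_1^*$ itself. This is also impossible.

**Corollary 4.1.** *Let k = 1 and n ≥ 3. There is an estimator satisfying*
$$(n-1)\hat\lambda_1/\lambda_1\Rightarrow\chi^2_{n-1}$$
*for every sequence of distributions with (A-ii) and $z_{1j}\sim N(0,1)$ if and only if n ≥ 5.*

## Appendix

We begin with a linear system. Let W be an $n\times(k+1)$ matrix with columns indexed by $0,\dots,k$. For $\alpha\in[-\infty,\infty]^n$ and $\theta\in[0,\infty]^{k+1}$, consider
$$\alpha_ix_i+(Wy)_i=0\quad(1\le i\le n),\qquad (W^Tx)_s=\theta_sy_s\quad(0\le s\le k). \tag{A.1}$$
The unknowns are $x\in\mathbb R^n$ and $y\in\mathbb R^{k+1}$. An equation with an infinite coefficient is read as $x_i=0$ or $y_s=0$. Put
$$n_0=\#\{i:\alpha_i=0\},\qquad n_1=\#\{i:|\alpha_i|<\infty\},$$
$$k_0=\#\{s:\theta_s=0\},\qquad k_1=\#\{s:\theta_s<\infty\}.$$

**Lemma A.1.** *Assume (A-iii) and fix θ. For almost every $F\in\mathbb R^{n\times k}$, the matrix $W=[1_n,F]$ has the following property. For every α with $n_0\le k_1$ and $k_0\le n_1$, the solution space of (A.1) has dimension less than t.*

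**Proof.** Let T be an invertible diagonal matrix. The substitution $(W,\alpha,x)\mapsto(TW,T^2\alpha,T^{-1}x)$ preserves (A.1), so the property is invariant under row scaling. By Fubini's theorem, it is enough to prove it for almost every $W\in\mathbb R^{n\times(k+1)}$. We may assume that all minors of W are nonzero.

Fix the sets of indices at which α is zero, finite and nonzero, or infinite. There are finitely many choices. Delete the rows with infinite $\alpha_i$ and the columns with infinite $\theta_s$. Let $W_0$ consist of the remaining rows with $\alpha_i=0$, and let $W_1$ consist of the others. Let C be the diagonal matrix of the corresponding $1/\alpha_i$, and let Θ be the diagonal matrix of the finite $\theta_s$. The system becomes
$$W_0y=0,\qquad x_{(1)}=-CW_1y,\qquad W_0^Tx_{(0)}=(W_1^TCW_1+\Theta)y.$$
The rows of $W_0$ are independent because $n_0\le k_1$. The solution space is therefore isomorphic to the radical J of the quadratic form
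$$Q=(W_1^TCW_1+\Theta)\big|_{\ker W_0}.$$

The map $W_1$ is injective on J. Indeed, if $y\in J$ and $W_1y=0$, then $y^T\Theta y=0$. Thus y is supported on $k_0$ coordinates. It is annihilated by $n_1\ge k_0$ rows of W, so y = 0.

Fix $W_0$, and consider the set of $(W_1,C)$ for which $\dim J=u$, where $u\ge t$. Near one of its points, this set is given by the vanishing of a symmetric $u\times u$ Schur complement of Q. At that point, the derivative of the Schur complement with respect to $W_1$ is
$$\dot W_1\longmapsto(\dot W_1^TCW_1+W_1^TC\dot W_1)\big|_J.$$
This map is onto the symmetric forms on J, since $CW_1$ is injective on J. Hence the set is a manifold of codimension $u(u+1)/2>n$. The matrix C has at most n parameters, so the projection of this manifold to the space of $W_1$ is a null set. Fubini's theorem completes the proof. □

The next lemma applies Lemma A.1 at a scale chosen from both the eigenvalues and the diagonal perturbation.

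**Lemma A.2.** *Assume (A-iii), and suppose that all ratios $\lambda_r/\lambda_s$, $r,s\le k$, converge in $[0,\infty]$. There is a null set $\mathcal N\subset\mathbb R^{n\times k}$ with the following property. Let $F_p\to F\notin\mathcal N$ and $0<\varepsilon=o(\lambda_k)$. Let $R_p$ be symmetric with $\|R_p\|=O(\varepsilon)$. If $a=a^{(p)}\in\mathbb R^n$ satisfies*
$$\mathrm{rank}\Big(P\big\{F_p\,\mathrm{diag}(\lambda_1,\dots,\lambda_k)F_p^T+\mathrm{diag}(a)+R_p\big\}P\Big)\le k,$$
*then $\|a\|=O(\varepsilon)$.*

**Proof.** Put $W_p=[1_n,F_p]$ and $\lambda_0=\infty$. By the rank condition, the matrix in braces maps a t-dimensional subspace of $1_n^\perp$ into the span of $1_n$. Hence, for any β > 0, the system
$$(a_i/\beta)x_i+(W_py)_i+(R_px)_i/\beta=0,\qquad (W_p^Tx)_s=(\beta/\lambda_s)y_s$$
has a solution space of dimension at least t.

Suppose that $\beta/\varepsilon\to\infty$. Pass to a subsequence on which $a_i/\beta\to\alpha_i$ and $\beta/\lambda_s\to\theta_s$ in the extended sense. Divide the equations by $1+|a_i|/\beta$ and $1+\beta/\lambda_s$, respectively. Rank cannot increase in a limit, so (A.1) with $W=[1_n,F]$ has a solution space of dimension at least t.

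If some $\theta_s$ is finite and positive, we may replace β by $\lambda_s$ without changing $n_0,n_1,k_0,k_1$. Otherwise $\theta\in\{0,\infty\}^{k+1}$. Thus only finitely many vectors θ need to be considered, and they do not depend on F or a. Let $\mathcal N$ be the union of their exceptional sets in Lemma A.1 and the set on which some minor of W vanishes.

First take β to be the (k + 2)th smallest of
$$|a_1|,\dots,|a_n|,\lambda_0,\dots,\lambda_k.$$
Suppose that $\beta/\varepsilon\to\infty$ along a subsequence. At most k + 1 of these numbers are below β, and at least k + 2 do not exceed it. Therefore
$$n_0+(k+1-k_1)\le k+1,\qquad n_1+(k+1-k_0)\ge k+2.$$
This gives $n_0\le k_1$ and $k_0\le n_1$, contradicting Lemma A.1. Hence $\beta=O(\varepsilon)=o(\lambda_k)$, and the k + 2 smallest $|a_i|$ are $O(\varepsilon)$.

Now suppose that $\max_i|a_i|/\varepsilon\to\infty$ along a subsequence. Take $\beta=\min(\lambda_k,\max_i|a_i|)$. Then $\beta/\varepsilon\to\infty$, all $\theta_s$ are finite, and $k+2\le n_0\le n-1$. The rows with $\alpha_i=0$ force y = 0. The other rows then force x to be supported on those $n_0$ coordinates. Finally $W^Tx=0$, so the dimension is $n_0-k-1<t$. This is a contradiction. □

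**Proof of Theorem 3.1.** Since $A-L$ is positive semidefinite, $(L,D)$ is feasible in (3.1). By (2.1), the minimum is at most $\|N\|$. Hence
$$\check L=L+P\,\mathrm{diag}(a)P+R,\qquad R=PRP,\qquad\|R\|\le2\|N\|,$$
where $\mathrm{diag}(a)=D-\check B$.

Let $F_p=[z_1,\dots,z_k]$. Every subsequence has a further subsequence on which the eigenvalue ratios converge and
$$(F_p,\ \|N\|/\delta,\ \|a\|/\delta)$$
converges in distribution in $\mathbb R^{n\times k}\times[0,\infty)\times[0,\infty]$. By (A-i), the limit F of $F_p$ has a density.

Use Skorokhod's representation to make the convergence almost sure. The existence of a and R with the stated norms and the rank condition is a semialgebraic property of the triple, so it also holds for the copies. Lemma A.2 with ε = δ shows that the limit of $\|a\|/\delta$ is almost surely finite. Thus $\|a\|=O_P(\delta)$, which proves the first assertion.

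Let σ be the smallest singular value of $PF_p$. By (A-i), $1/\sigma=O_P(1)$, and the min-max principle gives $(n-1)\lambda_s^*\ge\sigma^2\lambda_s$. The second assertion follows from Weyl's inequality. □

**Proof of Corollary 3.1.** The vectors $w_1,\dots,w_k$ are independent and standard normal on $1_n^\perp$. So the nonzero eigenvalues of L have the stated Wishart law, and Theorem 3.1 applies.

Suppose that $\lambda_{s+1}/\lambda_s\to0$ for s < k. Apply the Cauchy–Binet formula to the sth elementary symmetric function of the eigenvalues of L. It gives
$$\prod_{r\le s}\frac{(n-1)\lambda_r^*}{\lambda_r}=\det(w_r^Tw_{r'})_{r,r'\le s}+o_P(1).$$
Successive ratios of these determinants are independent $\chi^2_{n-s}$ variables. □

For the lower bounds, we first reduce the data to A.

**Lemma A.3.** *Fix the eigenvalues and the law of $Z=(z_{sj})$. There are priors on $(\mu,H)$ under which the law of $(Z,X)$ is within o(1), in total variation, of a law under which X is generated from A by a Markov kernel. The same priors and kernel serve any finite collection of such models.*

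**Proof.** Take H Haar distributed and $\mu\sim N_p(0,v_pI_p)$, independently of each other and of Z. The conditional law of $XP$ given Z is invariant under left multiplication by orthogonal matrices. It therefore depends only on $(XP)^TXP=A$. For fixed p, the sample mean becomes an independent $N_p(0,v_pI_p)$ vector, up to a total variation error that tends to zero as $v_p\to\infty$. Choose $v_p$ large enough. □

It is thus enough to bound from below the error probability of randomized estimators based on A. Such a bound holds for the average over $(\mu,H)$, and hence for some sequence $(\mu,H)$.

**Proof of Theorem 4.1.** Identify $1_n^\perp$ with $\mathbb R^{n-1}$, so that the $w_s$ are independent standard normal vectors. We consider the two targets
$$\mathrm{tr}(L)=(n-1)\sum_{s\le k}\lambda_s^*,\qquad \Pi=\prod_{s\le k}\frac{(n-1)\lambda_s^*}{\lambda_s}=\det(w_r^Tw_s)_{r,s\le k}.$$

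We use the following observation. Let Φ be an injective transformation of the latent variables that preserves A. Suppose that on an event $\mathcal E$ it changes a target by at least 2η, and that $\Pr(\Phi(\mathcal C))\ge c\Pr(\mathcal C)$ for all $\mathcal C\subset\mathcal E$. For each $\omega\in\mathcal E$, an estimator based on A errs by at least η at ω or at Φ(ω). Its error probability is therefore at least $\Pr(\mathcal E)/(1+1/c)$.

Pass to a subsequence on which $\lambda_{k+1}/\delta$ converges. If (A-ii) fails, arrange also that $\delta/\lambda_k$ is bounded away from zero.

*Case 1: the limit is positive.* Put $\vartheta=\lambda_{k+1}/\lambda_k$ and
$$w_k'=\sqrt{1-\vartheta}\,w_k+\vartheta w_{k+1},\qquad w_{k+1}'=-w_k+\sqrt{1-\vartheta}\,w_{k+1}.$$
This map preserves A, has determinant 1, and has bounded coefficients. Let $e_1,\dots,e_k$ be orthonormal. Take $\mathcal E$ to be a small fixed neighborhood of
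$$w_s=e_s\ (s<k),\qquad w_k=3e_k,\qquad w_{k+1}=e_k.$$
On $\mathcal E$, the trace of L decreases by $\lambda_{k+1}(\|w_{k+1}'\|^2-\|w_{k+1}\|^2)\ge2\lambda_{k+1}$. At the center of $\mathcal E$, Π is multiplied by at most $1-\vartheta/3$. If (A-ii) fails, ϑ is bounded away from zero, so Π changes by a fixed amount throughout a sufficiently small $\mathcal E$.

*Case 2: the limit is zero.* Put $G=\delta^{-1}\sum_{s>k}\lambda_s(w_sw_s^T-I)$. By the central limit theorem, G converges to a nondegenerate normal law on the symmetric matrices. For any fixed ρ > 0 and large p, we have $\lambda_s^2/\delta^2\le\rho$ for all s > k. The characteristic function of G at a symmetric matrix T then has modulus at most
$$\prod_{s>k}(1+4\lambda_s^2\|T\|^2/\delta^2)^{-1/4}\le(1+4\rho\|T\|^2)^{-1/(4\rho)}.$$
This is integrable when ρ is small. Hence the density of G converges uniformly to the normal density.

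Put $\epsilon=\min(1,\delta/\lambda_k)$ and
$$w_k'=\sqrt{1+\epsilon}\,w_k,\qquad G'=G-(\epsilon\lambda_k/\delta)w_kw_k^T.$$
This map preserves A and has Jacobian at least 1. Take $\mathcal E$ to be a small neighborhood of $w_s=e_s$ $(s\le k)$ and G = 0. The trace of L increases by $\min(\delta,\lambda_k)\|w_k\|^2$, and Π is multiplied by $1+\epsilon$.

In both cases the densities are bounded above and below on $\mathcal E$ and its image. The observation, applied to the trace and to Π, proves the two assertions. □

For Theorem 4.2 we need two different signals that agree modulo a diagonal matrix, in a way that persists under perturbation. Call a subspace $K\subset\mathbb R^n$ *regular* if the restrictions of the coordinate squares $x_1^2,\dots,x_n^2$ span all quadratic forms on K. Regularity is invariant under invertible diagonal maps.

**Lemma A.4.** *Let $1\le t<d\le n-1$ and $t(t+1)/2\le n$. There are a d-dimensional subspace $E\subset1_n^\perp$, a vector $a\in\mathbb R^n$, and positive semidefinite forms M and M′ on E such that*
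$$M'=M+\mathrm{diag}(a)|_E,\qquad \mathrm{tr}(M')\ne\mathrm{tr}(M),$$
*and the kernels of M and M′ are regular and t-dimensional.*

**Proof.** The assumptions imply $n\ge2t$. Put $j=\max(1,2t-d)$ and $b=d-j+2$. Then
$$j\le t,\qquad b\ge\max\{3,\,2(t-j)+2\},\qquad b+2(j-1)\le n.$$
Moreover j < t unless t = 1.

Choose nonzero numbers $v_1,\dots,v_b$ with sum zero, with at least $t-j+1$ of each sign, and with $\sum_i1/v_i\ne0$. The last condition holds if one $v_i$ is much smaller in modulus than the others. Set $a_i=1/v_i$ for $i\le b$. Give a the entries $(1,-1)$ on each of the next $j-1$ pairs of coordinates, and the entry 1 elsewhere.

Let E be spanned by the zero-sum vectors on the first b coordinates and by the vectors $(1,-1)$ on those pairs. Then $\dim E=d$. Write $\Delta(x)=\sum_ia_ix_i^2$.

On the first block, v is Δ-isotropic, and its Δ-orthogonal complement is the zero-sum hyperplane. Hence $\Delta|_E$ has exactly j zero eigenvalues and at least $t-j$ eigenvalues of each sign. Its trace is $(1-1/b)\sum_i1/v_i\ne0$.

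Define M to be diagonal in an eigenbasis of $\Delta|_E$, as follows. On an eigenvector with eigenvalue γ, let M equal

- 0, for the j null vectors and for $t-j$ chosen vectors with γ > 0;
- −γ, for $t-j$ chosen vectors with γ < 0;
- $1+|\gamma|$, for the remaining vectors.

Then M and $M'=M+\Delta|_E$ are positive semidefinite and have different traces. Their kernels K and K′ have dimension t, and Δ has rank $t-j$ on each. If t = 1, both are regular and we are done.

Let t ≥ 2. We show that gK is regular for generic $g\in SO(\Delta)$, first over $\mathbb C$. Choose $t(t+1)/2$ linear forms on $\mathbb C^t$ whose squares are a basis of the quadratic forms. The forms of rank $t-j\ge1$ constitute an irreducible set that spans this space. So one of them has all coefficients nonzero in that basis. By repeating one linear form and rescaling, write it as $\sum_{i=1}^na_if_i^2$.

The image of $(f_1,\dots,f_n)$ is a regular t-dimensional subspace of $\mathbb C^n$ on which Δ has rank $t-j$. By Witt's extension theorem, it equals $gK_{\mathbb C}$ for some $g\in O(\Delta,\mathbb C)$. Changing the sign of one coordinate if necessary, we obtain $g\in SO(\Delta,\mathbb C)$ for which $gK_{\mathbb C}$ is regular.

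Regularity is a Zariski open condition. Every real neighborhood of the identity is Zariski dense in the connected group $SO(\Delta,\mathbb C)$. The same argument applies to K′. Hence there are real g, arbitrarily close to the identity, for which gK and gK′ are both regular.

Finally put $U=\mathrm{diag}(g^{-T}1_n)$, and transport E, M and M′ by Ug. This map preserves $1_n^\perp$ and carries Δ to a diagonal form. Both kernels are now regular. The traces remain different when g is close to the identity. □

**Proof of Theorem 4.2.** Rescale so that $\lambda_k=1$. Along a subsequence, $\kappa\ge2c$ for some c > 0. We may also assume that, for some $0\le r<k$, the eigenvalues $\lambda_1,\dots,\lambda_r$ tend to infinity and $\lambda_s\to\vartheta_s\in[1,\infty)$ for $r<s\le k$.

Let the $g_{sj}$ be standard normal and the $\eta_j$ uniform on $(-c,c)$, all independent. Set
$$z_{sj}=g_{sj}\quad(s\le k),\qquad z_{sj}=(1+\eta_j/\kappa)^{1/2}g_{sj}\quad(s>k). \tag{A.2}$$
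These variables are standardized and uncorrelated, with fourth moments at most 4. Put
$$\Gamma=\mathrm{diag}\big((1+\eta_j/\kappa)^{1/2}\big),\qquad N_0=\sum_{s>k}\lambda_s(g_sg_s^T-I_n).$$
Then
$$\tilde A:=A-\kappa P=\sum_{s\le r}\lambda_sw_sw_s^T+B,$$
where
$$B=\sum_{r<s\le k}\lambda_sw_sw_s^T+P\,\mathrm{diag}(\eta)P+P\Gamma N_0\Gamma P.$$

The matrix $N_0$ is independent of $\zeta=(w_1,\dots,w_k,\eta)$, and $\|N_0\|\le\delta^{1/2}$ with probability tending to 1. We reveal $N_0$ to the estimator and condition on such a value. All limits below are uniform over these values. As a function of ζ, B converges locally in $C^1$ to
$$B_\infty=\sum_{r<s\le k}\vartheta_sw_sw_s^T+P\,\mathrm{diag}(\eta)P.$$

Apply Lemma A.4 with $d=n-1-r$, and rescale a, M and M′ so that $\max_i|a_i|<c$. Use an orthonormal basis of $1_n^\perp$ whose last d vectors span E. We define two points $\zeta_0$ and $\zeta_0'$. At both, $w_1,\dots,w_r$ are the first r basis vectors and $w_{r+1},\dots,w_k$ lie in E. The remaining requirements are:

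- at $\zeta_0$, $\ \sum_{r<s\le k}\vartheta_sw_sw_s^T=M$ and $\eta=a$;
- at $\zeta_0'$, $\ \sum_{r<s\le k}\vartheta_sw_sw_s^T=M'$ and $\eta=0$.

This is possible because M and M′ have rank $d-t=k-r$.

We next express the data in coordinates that have a limit. Near these two points, write
$$[w_1,\dots,w_r]=\begin{pmatrix}I_r\\Y\end{pmatrix}V,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r),$$
and partition all matrices into blocks of sizes r and d. Let C be the lower triangular Cholesky factor of
$$I_r+\Lambda^{-1/2}V^{-1}B_{11}V^{-T}\Lambda^{-1/2}.$$
Define
$$\tilde V=V\Lambda^{1/2}C\Lambda^{-1/2},\qquad \tilde Y=\tilde A_{21}\tilde A_{11}^{-1},\qquad \tilde S=\tilde A_{22}-\tilde A_{21}\tilde A_{11}^{-1}\tilde A_{12}.$$
Since $\tilde A_{11}=\tilde V\Lambda\tilde V^T$, the triple $T_p=(\tilde V,\tilde Y,\tilde S)$ determines A. If r = 0, simply take $T_p=B$.

We have $C\to I_r$ in $C^1$, and $\lambda_i/\lambda_j\le1$ for $i\ge j$. Hence $\tilde V\to V$ and $\tilde A_{11}^{-1}\to0$ in $C^1$. With $R=[-Y,I_d]$ and $G=B_{21}-YB_{11}$, direct calculation gives
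$$\tilde Y=Y+G\tilde A_{11}^{-1},\qquad \tilde S=RBR^T-G\tilde A_{11}^{-1}G^T.$$
Therefore $T_p\to T=(V,Y,RB_\infty R^T)$ in $C^1$ near both points.

By construction, $T(\zeta_0)=T(\zeta_0')$. Moreover T is a submersion at both points. Indeed, V and Y vary freely. Varying $w_{r+1},\dots,w_k$ gives every form on E whose restriction to the kernel of M, or of M′, is zero. By regularity, varying η gives the remaining directions.

Take any sufficiently small neighborhoods $\mathcal U$ of $\zeta_0$ and $\mathcal U'$ of $\zeta_0'$. The density of ζ is bounded below on both. By the inverse function theorem and the $C^1$ convergence, the measures
$$\Pr(\zeta\in\mathcal U,\ T_p\in\cdot\,)\qquad\text{and}\qquad\Pr(\zeta\in\mathcal U',\ T_p\in\cdot\,) \tag{A.3}$$
both dominate a fixed positive multiple of Lebesgue measure on a fixed ball, for all large p.

On the other hand, the eigenvalues of L after the r largest converge, locally uniformly, to those of the compression of $\sum_{r<s\le k}\vartheta_sw_sw_s^T$ to $\{w_1,\dots,w_r\}^\perp$. So $(n-1)\sum_{r<s\le k}\lambda_s^*$ is close to $\mathrm{tr}(M)$ on $\mathcal U$ and close to $\mathrm{tr}(M')$ on $\mathcal U'$. These two numbers differ. By (A.3), every randomized estimator based on $T_p$ errs by a fixed amount with probability bounded away from zero. Lemma A.3 now shows that (2.2) fails. □

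**Proof of Theorem 2.1.** The matrix $A-L$ is positive semidefinite, with expected trace $(n-1)\kappa$. Under (A-iv), Weyl's inequality and the lower bound on $\lambda_s^*$ in the proof of Theorem 3.1 show that the eigenvalues of $S_D$ satisfy (2.2). Under (A-ii) and (A-iii), Theorem 3.1 applies. Every remaining case is covered by Theorem 4.1 or Theorem 4.2. □

**Proof of Corollary 4.1.** For n ≥ 5, use Corollary 3.1. Let n be 3 or 4, and suppose that such an estimator exists. We may assume that it is nonnegative.

Take $\lambda_2=\dots=\lambda_p=1/p$ and $\lambda_1=\tau\in\{1,1/2\}$, with the noise (A.2) and c = 1/4. Apply Lemma A.3 to these two models. Put $U=\tau\|w_1\|^2$, and let V be the resulting randomized version of $(n-1)\hat\lambda_1$. The direction of $w_1$ is uniform and independent of its length. So the conditional law of V given U is the same in both models.

The likelihood ratio of U under τ = 1/2 against τ = 1 is $\rho(u)=2^{(n-1)/2}e^{-u/2}$. It is bounded and continuous on $[0,\infty)$. The assumed convergence gives
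$$E_1\{\rho(U)\rho(V)\}=E_{1/2}\,\rho(V)\to E_{1/2}\,\rho(U)=E_1\,\rho(U)^2$$
and $E_1\,\rho(V)^2\to E_1\,\rho(U)^2$. Hence $\rho(V)-\rho(U)\to0$ in mean square under τ = 1, so $V/U\to1$ in probability. This contradicts the lower bound in the proof of Theorem 4.2. □
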